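# Synthesis of Dynamic Information Release Policies for Current-State Opacity: Finite Memory, Ackermann-Completeness and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the dynamic information release mechanism of Hou, Yin and Li, a discrete-event system holds back classified events and discloses them later. These authors verified current-state opacity for a given release policy, and asked how to synthesize an opaque policy that releases as frequently as possible. We study this question for live finite systems with no cycle of permanently unobservable events. Policies observe the whole run, are known to the intruder, and are deterministic unless stated otherwise. First, we show that if some opaque policy eventually releases every held event, then a finite-state one does so within a uniform deadline. Then we show that synthesis for a given deadline is decidable, and Ackermann-complete for every fixed deadline of at least three events. Without a given deadline, synthesis is undecidable, and the optimal release frequency cannot be approximated with error below 1/8. Finally, when every cycle contains an observable event, nondeterministic policies make the problem without a deadline decidable in doubly exponential time.

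**Keywords:** Opacity, Discrete-Event Systems, Information Release, Synthesis, Undecidability

## 1 Introduction

A system is current-state opaque if an eavesdropper can never be certain that it is in a secret state [2,10]. Many systems must also publish their records sooner or later. Hou, Yin and Li [1] modeled this by the *dynamic information release mechanism* (DIRM). Classified events are held until a release, which inserts them into the public record at their original positions. The intruder remembers every version of the record. For a given state-based policy, opacity can be verified in exponential time [1]. That paper closes by asking for the synthesis of an opaque policy that releases as frequently as possible. This question is our subject.

The closest earlier work falls into three groups.

- *Orwellian observation.* Verification is decidable for downgrading events [3] and for rational observation functions [4]. Enforcement under Orwellian observation is studied in [5].
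- *Synthesis of what is observed.* Opaque dynamic masks can be synthesized in exponential time [6]. In maximal information release [7,8], the system decides whether to broadcast the current event. Recently, [9] synthesized sensor activation policies under a prescribed observation delay. These works do not choose when to disclose the accumulated past.
- *Knowledge-based synthesis.* Van der Meyden and Wilke [11] proved undecidability for general specifications in the logic of knowledge and time, with one omniscient and one blind agent. The use of indistinguishable runs as lossy counters goes back to their work. In our problem the specification is fixed, and the policy can influence only the timing of truthful disclosures.

To our knowledge, the decidability of release synthesis under the DIRM was open. Our contributions are listed below. They concern publicly known, fully informed policies, under Assumptions A1 and A2 of Section 2. The first three concern deterministic policies.

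- First, eventual release, whenever compatible with opacity, can be achieved with finite memory and a uniform deadline (Theorem 1). Thus the state-based mechanism of [1], on a finite refinement of the plant, solves every solvable instance.
- Second, we give a sound and complete synthesis algorithm for any given deadline (Theorem 2). It yields a policy with the optimal deadline for every solvable instance.
- Third, we prove matching lower bounds (Theorem 3). The problem is Ackermann-complete for each fixed deadline $K\ge3$, and equivalent to the halting problem when no deadline is given. The optimal release frequency cannot be approximated with error below $1/8$.
- Finally, nondeterministic policies make eventual release decidable in doubly exponential time when every cycle contains an observable event (Theorem 4). Our hard instances all have this property.

The source of the difficulty is that a run serving as an alibi can be used up. If one run must release now and another must wait, a single alibi cannot follow both. What matters is therefore *how many* indistinguishable runs reach each state, and state estimates do not record this.

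Sections 2 and 3 give the model and the problems. Section 4 introduces an information structure that counts runs, and Section 5 uses it for synthesis. Section 6 proves the lower bounds, Section 7 treats nondeterministic policies, and Section 8 concludes.

## 2 Preliminaries

### 2.1 System Model

The plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with partial transition function, language $\mathcal L(G)$ and secret states $X_S\subseteq X$. We write $\delta(s)$ for $\delta(x_0,s)$. The events are partitioned as
$$\Sigma=\Sigma_o\,\dot\cup\,\Sigma_r\,\dot\cup\,\Sigma_{uo}$$
into observable, releasable and permanently unobservable events. Let $P_o$ and $P$ be the natural projections onto $\Sigma_o$ and $\Sigma_o\cup\Sigma_r$. We call $P(s)$ the *log* of $s$. Throughout, we assume:

- **A1.** Every state has an outgoing transition.
- **A2.** No cycle consists only of events in $\Sigma_{uo}$.

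Cycles of releasable events are allowed.

### 2.2 Current-State Opacity under a Release Policy

A *policy* is an arbitrary set $R\subseteq\mathcal L(G)\setminus\{\epsilon\}$, consisting of the strings upon which a release takes place. Write $s=s_1s_2$, where $s_1$ is the longest prefix of $s$ in $R\cup\{\epsilon\}$. Following [1], the *observation* and the *history* of $s$ are
$$P_R(s)=P(s_1)P_o(s_2),\qquad H_R(s)=\{P_R(s'):s'\text{ is a prefix of }s\}.$$

**Definition 1.** A policy $R$ is *opaque* if for every $s\in\mathcal L(G)$ there is $s'\in\mathcal L(G)$ with $H_R(s')=H_R(s)$ and $\delta(s')\notin X_S$. We call $s'$ an *alibi* for $s$.

A policy is *finite-state* if it is a regular language. It is then a state-based DIRM on the product of $G$ with an automaton for $R$.

Every change of the observation makes it longer. A history therefore determines the order of its elements, and in particular the current observation. Two facts follow from the definitions.

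- **F1.** If $H_R(s)=H_R(s')$, then $P_o(s)=P_o(s')$, and the prefixes of $s$ and $s'$ ending at their $j$th observable events have equal histories. Indeed, these histories consist of the elements up to the first one with $j$ observable events.
- **F2.** A prefix of $P_R(s)$ that ends with an event of $\Sigma_r$ is a prefix of $P(s)$.

## 3 The Release Synthesis Problem

With $s=s_1s_2$ as above, the *buffer* of $s$ is the suffix of $s_2$ starting at its first event in $\Sigma_r$. If there is no such event, the buffer is empty and $s$ is *clear*.

**Definition 2.** Let $R$ be a policy.

- It has *deadline* $K$ if every buffer has length at most $K$.
- It is *fair* if every infinite run has infinitely many clear prefixes. Equivalently, every occurrence of a releasable event is eventually released.
- Its *frequency* is the infimum, over infinite runs, of the lower limiting proportion of clear prefixes.

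Releasing an empty buffer has no visible effect. The frequency is thus the long-run rate of releases, once all such releases are added to $R$. Deadline $K$ implies frequency at least $1/(K+1)$, and positive frequency implies fairness.

**Problem 1.** Given $G$, $X_S$ and $K$, decide whether an opaque policy with deadline $K$ exists.

**Problem 2.** Given $G$ and $X_S$, decide whether a fair opaque policy exists.

**Example 1.** Let $\Sigma_o=\{a\}$, $\Sigma_r=\{h,g\}$, $x_0=0$ and $X_S=\{2\}$, with transitions
$$0\xrightarrow{h}1\xrightarrow{a}2\xrightarrow{a}5,\qquad 0\xrightarrow{g}3\xrightarrow{a}4\xrightarrow{a}5,\qquad 5\xrightarrow{a}5.$$
The only possible alibi for $ha$ is $ga$, and their histories agree only if neither has had a release. So $g$ must be held, although its run never visits a secret state. The policy $\{haa,gaa\}$ attains the optimal deadline 2. ∎

**Remark 1.** We allow a release immediately upon an event of $\Sigma_r$, which [1] excludes for convenience. Our results hold under either convention. For the upper bounds one simply forbids that decision, and the policies built in Section 6 release only upon observable events.

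## 4 Augmenting State Estimates with Multiplicities

### 4.1 Configurations and Moves

An *annotated word* is a word over $\Sigma\times\{0,1\}$, where 1 means "release". Projections ignore annotations. A *label* is a pair $(x,b)\in X\times\{N,Y\}$, where $Y$ means that the buffer is nonempty. This is a variant of the augmented state in [1].

Consider a step $(\sigma,\gamma)$ from $(x,b)$, with $\delta(x,\sigma)$ defined. If $b=N$ and $\sigma\notin\Sigma_r$, the new bit is $N$. Otherwise, $\gamma=0$ gives the new bit $Y$, while $\gamma=1$ gives $N$ and the step is called a *flush*. A step is *silent* if it is not a flush and $\sigma\notin\Sigma_o$. A word is silent if all its steps are.

A *plan* from a label is a finite, nonempty, prefix-closed set of annotated words executable from that label, such that:

- for each silent word $\rho$ in the plan and each event $\sigma$ enabled after it, exactly one of $\rho(\sigma,0)$ and $\rho(\sigma,1)$ is in the plan;
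- a non-silent step occurs only as the last step of a word. Such a word is an *exit*.

**Definition 3.** A *configuration* is a finite nonempty set of labeled *tokens*, partitioned into *blocks*. A *move* assigns to each token a plan from its label. The move is *safe* if some silent word of one of these plans ends outside $X_S$.

Given a move, each token $e$ and each exit $\rho$ of its plan produce a *child token* $(e,\rho)$, carrying the label reached by $\rho$. Call $(e,\rho)$ and $(e',\rho')$ *log-equivalent* if $e,e'$ share a block and $P(\rho)=P(\rho')$. The *successors* of the configuration are of two kinds:

1. for each $\sigma\in\Sigma_o$, the set of children whose last step has event $\sigma$ and is not a flush, if this set is nonempty, partitioned by log-equivalence;
2. each log-equivalence class of children whose last step is a flush, as a single block.

Let $E_0$ consist of one token labeled $(x_0,N)$. A *strategy tree* has root $E_0$ and a move at every node, and the children of a node are its successors. It is finitely branching. A *line* is a sequence of tokens, each a child of the preceding one.

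Concatenating exits identifies each token with a string of $G$. The plans give every string of $G$ exactly one annotation, so the tree defines a policy.

**Lemma 1.** Let $R$ be the policy of a strategy tree.

1. Nodes correspond bijectively to histories. The strings with the history of a node are the strings $e\rho$, where $e$ is one of its tokens and $\rho$ is a silent word of the plan of $e$. Two tokens of a node share a block iff they have the same log.
2. $R$ is opaque iff all moves are safe. It is fair iff every infinite line has infinitely many tokens with bit $N$.

Moreover, every fair policy is the policy of a strategy tree.

**Proof.** A step changes the observation iff it is not silent. We prove (1) by induction on the depth.

At any node, either all tokens have the same log, or their logs all end with an observable event and contain equally many observable events. In both cases,
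$$P(e\rho)=P(e'\rho')\iff P(e)=P(e')\text{ and }P(\rho)=P(\rho').$$
Hence log-equivalence of children is equality of logs.

Let $w$ be the observation at the node. An exit ending in $\sigma$ without a flush produces $w\sigma$. An exit ending in a flush produces $P(e\rho)$, which has more releasable events than $w$. So two children have the same history iff they lie in the same successor. This proves (1) and the opacity criterion.

Plans are finite, so infinite runs correspond to infinite lines. A bit $Y$ persists until a flush, and a flush creates a token with bit $N$. This gives the fairness criterion.

Finally, given a fair policy, let the plan of a string consist of its annotated continuations up to the first non-silent step. If this set were infinite, König's lemma would give an infinite silent continuation. By A2 it would contain a releasable event, which is never released. This contradicts fairness. ∎

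### 4.2 Coverings and Certificates

**Definition 4.** A *covering* $\varphi:E'\to E$ is a label-preserving surjection that maps each block of $E'$ onto a block of $E$. We write $E\preceq E'$ if one exists.

Coverings compose. A move at $E$ *lifts* to $E'$ by giving each token $e'$ the plan of $\varphi(e')$.

**Lemma 2.** The lift of a safe move is safe. On each successor of $E'$, the map $(e',\rho)\mapsto(\varphi(e'),\rho)$ is a covering onto a successor of $E$.

**Proof.** The same pairs of a label and a plan occur in both moves, so safety is preserved. A block of a successor of $E'$ is specified by a block $B'$ of $E'$, a value of $P(\rho)$, and whether $\rho$ ends in a flush. Its image is the whole block specified by $\varphi(B')$ and the same data. For successors of the first kind, surjectivity follows from that of $\varphi$. ∎

A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has terms $a_i\le a_j$ with $i<j$. We use the following known facts.

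- Finite products of wqos are wqos. In particular, so is $\mathbb N^d$ (Dickson's lemma).
- Finite words over a wqo form a wqo under subsequence embedding with domination of letters [13].
- Upward-closed subsets of $\mathbb N^d$ form a wqo under reverse inclusion. Indeed, they have no infinite antichain [14] and, by Dickson's lemma, no infinite strictly increasing chain.

For $v\in\mathbb N^d$, let $\hat v\in\mathbb N^{2d}$ be $v$ followed by the indicator vector of its zero entries. Then $\hat v\le\hat v'$ iff $v\le v'$ and the two vectors have the same support. If $v,v'$ count the labels in two sets of tokens, this says that the second set maps onto the first, preserving labels.

**Lemma 3.** The relation $\preceq$ is a wqo.

**Proof.** Describe each block by $\hat v$, where $v$ counts its labels. For a configuration $E$, list these vectors in a word $w(E)$, and let $U(E)$ be their upward closure. Every infinite sequence of configurations has a term $E$ and a later term $E'$ such that $w(E)$ embeds in $w(E')$ and $U(E')\subseteq U(E)$.

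The embedding provides, for each block of $E$, a distinct block of $E'$ that maps onto it. The inclusion shows that each remaining block of $E'$ maps onto some block of $E$. Together these maps form a covering. ∎

**Definition 5.** A *certificate* is a finite family of configurations, including $E_0$, with a safe move at each member and a covering of each resulting successor onto a member. Its *token graph* has the tokens of the members as vertices, and an edge from $e$ to the image of each child $(e,\rho)$.

**Lemma 4.** A certificate yields a finite-state opaque policy. If every cycle of its token graph has a token with bit $N$, this policy has a finite deadline.

**Proof.** The policy stores a token of a member and a silent word of its plan, and decides as the plan prescribes. On an exit, it replaces the child token by its image and starts the plan of that image.

By Lemma 2 and induction, every node of the resulting strategy tree covers a member and plays the lifted move. All moves are therefore safe, and Lemma 1 gives opacity.

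Lines project to paths of the token graph with the same labels. Under the cycle condition, the number of consecutive tokens with bit $Y$ on a line is bounded. Only finitely many plans are used, so buffers have bounded length. ∎

## 5 Synthesis of Release Policies using Certificates

The first theorem makes no regularity or computability assumption on the given policy.

**Theorem 1.** Under A1 and A2, if a fair opaque policy exists, then a finite-state opaque policy with a finite deadline exists.

**Proof.** Take the strategy tree of a fair opaque policy. There are finitely many tokens at any depth, and no infinite line consists only of tokens with bit $Y$. By König's lemma, we can choose depths $0=n_0<n_1<\cdots$ such that every line from depth $n_i$ to depth $n_{i+1}$ contains a token with bit $N$.

By Lemma 3, every infinite branch has a node at some depth $n_j$ that covers its ancestor at some depth $n_i<n_j$. Cut each branch at its first such node. By König's lemma the remaining tree is finite. Its inner nodes form a certificate: an inner successor is mapped to itself, and a cut node is mapped onto its ancestor.

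Edges of the token graph increase the depth, except for those that jump back from a cut node. Hence every cycle contains a jump. From one jump to the next, the cycle follows a line of the original tree from some depth $n_i$ to a greater depth $n_j$. The last token of this line is replaced by one with the same label. So the cycle contains a token with bit $N$, and Lemma 4 applies. ∎

The class ACKERMANN consists of the problems solvable in time $\mathrm{Ack}(p(n))$ for some primitive recursive $p$. It is closed under complement, and its complete problems are not primitive recursive [16].

We need the length function theorem for Dickson's lemma [15,16]. Fix a monotone primitive recursive $f$. Suppose that $v_0,v_1,\ldots\in\mathbb N^d$ has no pair $v_i\le v_j$ with $i<j$, and that the entries of $v_n$ are at most $f(n+C)$. Then its length is at most $\mathrm{Ack}(p(d,C))$, where $p$ is primitive recursive and depends only on $f$.

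**Theorem 2.** Under A1 and A2, Problem 1 is in ACKERMANN. For every positive instance, a finite-state solution can be constructed.

**Proof.** Define the *extended label* of a token to be its state together with its buffer. We allow only moves that keep all buffers of length at most $K$, so extended labels range over $T=X\times\Sigma^{\le K}$. By A2, every word in an allowed plan has length at most $|X|+K$. Each configuration thus has finitely many allowed moves.

*Extended labels determine blocks.* Let $w$ be the observation at a node, and let $s\beta$ be a token with buffer $\beta$. Then $w=P(s)P_o(\beta)$, while the log is $P(s)P(\beta)$. So $w$ and $P(\beta)$ determine the log. Conversely, if $w$ has $k$ releasable events, then $P(\beta)$ is the suffix of the log starting at its $(k+1)$st releasable event, or is empty if there is none.

Two tokens of a node therefore share a block iff their buffers have the same log. Consequently, any surjection between nodes that preserves extended labels is a covering.

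*The algorithm.* For a node $E$, let $v(E)\in\mathbb N^T$ count its extended labels. Starting from $E_0$, evaluate nodes recursively:

1. Accept $E$ if $\hat v(E')\le\hat v(E)$ for some proper ancestor $E'$.
2. Otherwise, accept $E$ iff some allowed safe move has all its successors accepted.

The search is finitely branching, and its branches are finite by Dickson's lemma. Hence it terminates.

If $E_0$ is accepted, the chosen moves form a certificate whose coverings preserve buffers. The policy of Lemma 4 is then opaque and has deadline $K$. Conversely, an opaque policy with deadline $K$ is fair, and all moves in its strategy tree are allowed and safe. Cutting this tree by rule 1 shows that $E_0$ is accepted.

*Complexity.* A plan has at most $C=(|\Sigma|+1)^{|X|+K}$ exits, so a node at depth $n$ has at most $C^n$ tokens. The length function theorem, with $d=2|T|$ and $f(y)=y^y$, gives an Ackermannian bound on the depth of the search. The running time is elementary in this bound and the input size. ∎

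**Corollary 1.** Running this algorithm for $K=0,1,2,\ldots$ succeeds iff a fair opaque policy exists. In that case it returns a finite-state policy whose deadline is optimal among all opaque policies.

## 6 Lower Bounds for Release Synthesis

### 6.1 Counter Programs

A *program* $\mathcal P$ with counters $1,\dots,m$ is a finite directed graph with a start node. Each node carries one instruction, executed on entry:

- $\mathsf{nop}$ and $\mathsf{check}$ have no effect;
- $\mathsf{inc}_i$ adds one to counter $i$;
- $\mathsf{dec}_i$ replaces its value $v_i$ by $\max(v_i-1,0)$;
- $\mathsf{zero}_i$ requires $v_i=0$.

The start node carries $\mathsf{nop}$, and no edge goes from a decrement node to a decrement node. A path from the start is *valid from* $v\in\mathbb N^m$ if it meets all zero requirements when the counters begin at $v$. The program *succeeds from* $v$ if a valid path reaches a check node, and *fails from* $v$ otherwise. The updates are monotone, so failure from $v$ implies failure from every $v'\ge v$. Write $\underline n=(n,0,\dots,0)$.

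The next lemma restates known results on reset machines [17,18,19] in the form we need. It is proved in the appendix.

**Lemma 5.**

1. Deciding whether a program fails from $\underline0$ is ACKERMANN-hard.
2. From a two-counter Minsky machine $M$, one can construct a program that fails from some $\underline n$ iff $M$ halts.

### 6.2 The Plant of a Program

We build two plants. The plant $G_{\mathcal P}$ uses the graph of $\mathcal P$. The plant $G^+_{\mathcal P}$ uses this graph preceded by a *prelude*, with a new start node $S$, further nodes $I,A,B$, and edges
$$S\to I\to A\to B,\qquad B\to A,\qquad B\to\text{the start of }\mathcal P.$$

Runs will have *types* $z,c,1,\dots,m$. There is a single run of type $z$. Runs of type $i$ represent units of counter $i$, and runs of type $c$ give $z$ an alibi at check nodes. Nodes act on types as follows.

| Node | Spawns type | Pins type |
|---|---|---|
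| $\mathsf{inc}_i$ | $i$ | none |
| $\mathsf{dec}_i$ | none | $i$ |
| $I$ | $c$ | none |
| $A$ | $1$ | $z$ |
| $B$ | none | $c$ |

Other nodes neither spawn nor pin. Put $q(\theta)=c$ if $q$ carries $\mathsf{zero}_i$ and $\theta=i$, and put $q(\theta)=\theta$ otherwise.

The observable events are the nodes of the graph and $a,f,d$. Also $\Sigma_r=\{h,g\}$ and $\Sigma_{uo}=\{u\}$. The initial state is $(q_0,z)$, where $q_0$ is the start node. The secret states are $\mathit{bad}$, $\tau$ and $\kappa$. For all nodes $p,q$ and types $\theta$ we have the transitions below. A transition labeled $q$ out of a state $(p,\ldots)$ is present only if $p\to q$ is an edge.

- **T1.** $(p,\theta)\xrightarrow{h}(p,\theta,h)\xrightarrow{q}(q,q(\theta))$.
- **T2.** $(p,z)\xrightarrow{u}(p,+)\xrightarrow{h}(p,+,h)$. If $q$ spawns $\theta$, then $(p,+,h)\xrightarrow{q}(q,\theta)$.
- **T3.** $(p,\theta)\xrightarrow{g}(p,\theta,g)$. If $q$ pins $\theta$, then $(p,\theta,g)\xrightarrow{q}(q,\flat)\xrightarrow{a}\mathit{bad}$ and $(q,\theta)\xrightarrow{a}\mathit{good}$.
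- **T4.** If $q$ is a decrement node, then $(q,z)\xrightarrow{f}\tau$ and $(q,z,g)\xrightarrow{f}\mathit{good}$. Also $\tau\xrightarrow{f}\tau$ and $\tau\xrightarrow{g}\kappa\xrightarrow{f}\mathit{good}$.
- **T5.** If $q$ is a check node, then $(q,z)\xrightarrow{a}\mathit{bad}$ and $(q,c)\xrightarrow{a}\mathit{good}$.
- **T6.** Every state, including $\mathit{end}$, has a $d$-transition to $\mathit{end}$.

Both plants are deterministic and live, and every cycle contains an observable event.

Let $\alpha=q_1\cdots q_k$ list the nodes entered by a path from $q_0$. A *main string of type $\theta$ over $\alpha$* is a string $s$ with $P_o(s)=\alpha$ and $\delta(s)=(q_k,\theta)$. Its log is $hq_1\cdots hq_k$. The only one of type $z$ is
$$z_\alpha=hq_1\cdots hq_k.$$
Every main string over $\alpha q$ is either $s\,hq$ with $s$ main over $\alpha$, or the spawned string $z_\alpha\,uhq$. We call this last factor a *round*.

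Given a policy, a *companion* over $\alpha$ is a main string with the same history as $z_\alpha$. Let $\#_\alpha(\theta)$ be the number of companions of type $\theta$.

### 6.3 Correctness of the Simulation

Pinning forces some run to wait, whereas T4 forces $z$ to release.

**Lemma 6.** Let $R$ be opaque, let $\alpha q$ be a path, and let $q$ pin $\theta$. For every main string $s$ of type $\theta$ over $\alpha$, there is such a string $s'$ with $H_R(s')=H_R(s)$ and $s'h,\ s'hq\notin R$.

**Proof.** The string $sgqa$ leads to $\mathit{bad}$. Its alibi has observable projection $\alpha qa$, and so ends in $\mathit{good}$. No node creates the type that it pins. Hence the alibi is $s'hqa$, with $s'$ main of type $\theta$ over $\alpha$. By F1, $H_R(s')=H_R(s)$.

If $s'h$ or $s'hq$ were in $R$, the common observation would begin with $P(s')h$. By F2, this would be a prefix of $P(sgqa)=P(s')gqa$, which is false. ∎

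**Lemma 7.** If $R$ is fair and opaque and $\alpha$ ends in a decrement node, then $z_\alpha$ is clear.

**Proof.** Suppose not. By fairness there is a least $j\ge1$ with $z_\alpha f^j\in R$, and this step is a flush. By Lemma 1, each string with the same history consists of a string with log $z_\alpha f^j$ followed by events outside $\Sigma_o$. The only such strings are $z_\alpha f^j$ and $z_\alpha f^jg$. They end in the secret states $\tau$ and $\kappa$, contradicting opacity. ∎

Consider two main strings over the same path. If exactly one has a release at or after the $h$ of its last round, their observations contain different numbers of $h$'s. We then say that they are *separated*.

**Proposition 1.** If $\mathcal P$ succeeds from $\underline0$, then $G_{\mathcal P}$ has no fair opaque policy. If $\mathcal P$ succeeds from every $\underline n$, then $G^+_{\mathcal P}$ has none.

**Proof.** Suppose that $R$ is fair and opaque. Consider the condition
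$$\#_\alpha(c)=0\quad\text{and}\quad\#_\alpha(i)\le v_i\ \ (1\le i\le m).\tag{1}$$
We claim that it is preserved when $\alpha$ and $v$ advance by a valid program step into a node $q$. By F1, each companion over $\alpha q$ extends a companion over $\alpha$.

- For $\mathsf{nop}$ and $\mathsf{check}$, no count increases.
- For $\mathsf{inc}_i$, the only additional candidate is $z_\alpha uhq$, of type $i$.
- For $\mathsf{zero}_i$, validity gives $\#_\alpha(i)=0$, so no companion of type $c$ appears.
- For $\mathsf{dec}_i$, no count increases. If $\#_\alpha(i)>0$, Lemma 6 gives a companion of type $i$ with no release in the round. By Lemma 7, $z$ has a release in the round. The two are separated, so $\#_{\alpha q}(i)\le\#_\alpha(i)-1$.

This proves the claim. However, (1) cannot hold at a check node. There $z_\alpha a$ leads to $\mathit{bad}$, and by F1 its alibi must be $sa$ for a companion $s$ of type $c$.

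In $G_{\mathcal P}$, condition (1) holds initially with $v=\underline0$. A successful path thus gives a contradiction.

In $G^+_{\mathcal P}$, follow $z$ along $I(AB)^\omega$. Fairness gives a release in an $A$-round or a $B$-round. Since the string of type $z$ is unique, Lemma 6 excludes $A$-rounds. Let $\alpha$ end with a $B$-round in which $z$ has a release. In the prelude the string of type $c$ is also unique, so by Lemma 6 it has no release in that round. It is separated from $z_\alpha$. Hence (1) holds with $v=\underline n$, where $n$ is the number of $A$'s in $\alpha$. A successful path from $\underline n$ gives a contradiction. ∎

**Proposition 2.** If $\mathcal P$ fails from $\underline0$, then $G_{\mathcal P}$ has an opaque policy with deadline 3. If $\mathcal P$ fails from some $\underline n$, then $G^+_{\mathcal P}$ has an opaque policy with frequency at least $1/4$.

**Proof.** In the second case we may take $n\ge1$. The policy contains all strings ending in $d$, the main strings specified below, and nothing else. We proceed by induction on the length of the path.

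- In the prelude, release no main string before the $n$th $B$. From that round on, release the types other than $c$ at $B$, and type $c$ at $A$.
- At a program node $q$, release every main string, with one exception. If $q$ carries $\mathsf{dec}_i$, group the main strings of type $i$ over the preceding path by history. For the lexicographically first member $s'$ of each group, do not release $s'hq$.

*Opacity.* Three kinds of strings reach secret states.

First, $z_\alpha f^j$ and $z_\alpha f^jg$ have the alibi $z_\alpha f^{j-1}gf$.

Second, consider $sgqa$, where $q$ pins the type of $s$. Its alibi is $s'hqa$. Here $s'=s$ if $q\in\{A,B\}$, and otherwise $s'$ is the first member of the group of $s$.

Third, consider $z_\alpha a$, where $\alpha$ ends in a check node. We need a companion of type $c$. Inside the program, types $z$ and $c$ are released in every round, so such a companion is never lost. If $\alpha$ leaves the prelude before the $n$th $B$, the string spawned at $I$ is one.

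Otherwise the program is entered with $k$ companions of type 1, where $k\ge n$ in $G^+_{\mathcal P}$ and $k=0$ in $G_{\mathcal P}$. An increment adds one companion, and a decrement loses at most one, of the relevant type. So, as long as the path is valid from $\underline k$, there are at least $v_i$ companions of type $i$, where $v$ is the current counter vector. Since $\mathcal P$ fails from $\underline k$, the path violates a zero requirement before its end. At the first violation, a companion acquires type $c$.

*Deadline in $G_{\mathcal P}$.* Decrement nodes are not adjacent. A main string that is not clear therefore has buffer $hq$, with $q$ a decrement node, and its type is not $z$. Its next event is $h$, $g$, $a$ or $d$, and a release occurs at the latest upon the following event. After a clear main string, the buffers that can arise up to the next main string or release are prefixes of $hq$, $gqa$ or $gf$. All buffers thus have length at most 3.

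*Frequency in $G^+_{\mathcal P}$.* An infinite run that contains $d$ or ends in $f^\omega$ is clear from some point on. Every other infinite run is a sequence of rounds and contains $u$ at most once. Eventually, one of any two consecutive rounds ends in a release. So the frequency is at least $1/4$. ∎

**Theorem 3.** The following hold for deterministic policies, even for live plants with $|\Sigma_{uo}|=1$, $|\Sigma_r|=2$ and an observable event on every cycle.

1. For every fixed $K\ge3$, Problem 1 is ACKERMANN-complete.
2. Problem 2 is complete for the recursively enumerable sets, and hence undecidable.
3. No algorithm approximates the supremum of the frequencies of opaque policies with error less than $1/8$. This remains true when the empty policy is known to be opaque.

**Proof.** By Propositions 1 and 2, $G_{\mathcal P}$ has an opaque policy with deadline $K\ge3$ iff $\mathcal P$ fails from $\underline0$. Lemma 5(1) and Theorem 2 give (1).

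Now let $\mathcal P$ be the program of Lemma 5(2). If $M$ halts, then $G^+_{\mathcal P}$ has an opaque policy of frequency at least $1/4$, which is fair. Otherwise no opaque policy is fair, so all have frequency 0. Together with Corollary 1, this gives (2) and the approximation bound.

Under the empty policy, histories depend only on $P_o$. The three kinds of secret strings of $G^+_{\mathcal P}$ then have the alibis $z_\alpha f^{j-1}gf$, $shqa$ and $s'a$, where $s'$ is the main string spawned at $I$. So the empty policy is opaque. ∎

**Corollary 2.** The optimal deadline of solvable instances has no computable bound in the size of the plant. For deadline 3, the size of a smallest finite-state solution has no primitive recursive bound.

**Proof.** A computable bound on the deadline would decide Problem 2 by Theorem 2. A primitive recursive bound on the size would let us enumerate all candidates and verify each in exponential time [1], contradicting Theorem 3(1). ∎

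**Example 2.** The straight-line program $\mathsf{nop},\mathsf{inc}_1,\mathsf{dec}_1,\mathsf{zero}_1,\mathsf{check}$ succeeds from $\underline0$, so its plant has no fair opaque policy. With a second $\mathsf{inc}_1$ before the decrement, deadline 3 is achievable. In both plants, the types possible just before the decrement are $z$ and 1. Only the number of runs of type 1 differs. ∎

## 7 Nondeterministic Release Policies

Nondeterminism is known to strengthen opacity-enforcing supervisors [12]. For release policies it also restores decidability, because one run can serve as an alibi both by releasing and by waiting.

A *nondeterministic policy* is a nonempty prefix-closed set of annotated strings of $G$ in which every enabled event has at least one annotation. The history and buffer of an annotated string are computed from its own annotations. Opacity, fairness and deadlines are defined as before, with annotated strings of the policy in place of strings. The intruder knows this set but does not see the choices directly.

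**Theorem 4.** Suppose that $G$ is live and every cycle contains an observable event. The existence of a fair opaque nondeterministic policy is decidable in doubly exponential time. If one exists, a finite-state one with an at most doubly exponential deadline can be constructed.

The proof is in the appendix.

## 8 Conclusion

We studied the synthesis question of [1] for fully informed, publicly known policies under A1 and A2. Every solvable instance has a finite-state solution, and one with the optimal deadline can be found. For deterministic policies, however, solvability is undecidable, and a fixed deadline of three events already makes the problem Ackermann-complete. Nondeterminism gives an elementary algorithm when every cycle contains an observable event.

We have not determined the exact complexity for deadlines 1 and 2, or whether the bound in Theorem 4 is tight. Partially informed policies and plants violating A2 are also left for future work.

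## Appendix: Remaining Proofs

### Proof of Lemma 5

A *reset machine* is a finite graph whose edges increment a counter, decrement a positive counter, reset a counter to zero, or do nothing. Reachability of a given final state from the initial state with zero counters is ACKERMANN-hard [16,17].

The vectors from which an edge leads to a vector $\ge v$ are as follows.

- For an increment of $i$: those above $v$ with $v_i$ replaced by $\max(v_i-1,0)$.
- For a decrement of $i$: those above $v$ with $v_i$ replaced by $v_i+1$.
- For a reset of $i$: those above $v$ if $v_i=0$, and none otherwise.

Reverse the machine and make its states $\mathsf{nop}$ nodes. Subdivide its increment, decrement and reset edges by nodes $\mathsf{dec}_i$, $\mathsf{inc}_i$ and $\mathsf{zero}_i$, respectively. Start at the old final state, and attach the chain $\mathsf{zero}_1,\dots,\mathsf{zero}_m,\mathsf{check}$ to the old initial state. By the list above, this program succeeds from $v$ iff the machine can reach its final state with a vector $\ge v$. Taking $v=\underline0$ proves (1).

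For (2), we use a budget construction in the style of [18,19]. Let $M$ have counters $x,y$, initially zero. The reset machine has these counters, a clock $w$, and a budget $b$, which is counter 1. Its initial and final state is a *hub*, from which it starts to simulate $M$.

Each simulated step first moves a unit from $b$ to $w$. An increment then moves a unit from $b$ to the relevant counter, a decrement moves a unit back, and a zero branch resets the tested counter. The halting state is a dead end. Whenever a unit is to be taken from $b$, the machine may instead *restart*:

1. reset $b$ and then increment it;
2. move any number of units from $x,y,w$ to $b$;
3. reset $x,y,w$ and return to the hub.

Suppose that $M$ does not halt. A faithful simulation from $b=n$ exhausts the budget, and a restart then returns to the hub with $b=n+1$. So $b$ is unbounded at the hub.

Suppose that $M$ halts in $t$ steps. A passage from hub to hub raises $b$ by at most one. If it starts with $b>2t$, it also destroys a unit. Indeed, either some zero branch resets a positive counter, or the simulation is faithful and $b$ is still positive at the restart. Hence $b\le2t+1$ at the hub.

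The associated program therefore fails from some $\underline n$ iff $M$ halts. ∎

### Proof of Theorem 4

In the definition of a plan, replace "exactly one" by "at least one". Lemmas 1, 2 and 4 hold with the same proofs, with tokens now identified with annotated strings. By the cycle assumption, all words in plans have length at most $|X|$.

We consider strategy trees with arbitrary root configurations. Call such a tree *winning* if all its moves are safe and every infinite line has infinitely many tokens with bit $N$.

Following the breakpoint idea of [20], we add a third bit value $Y^*$, called *overdue*. It behaves like $Y$ and persists until a flush. In a winning tree, König's lemma gives a depth with no overdue token. The *rank* of a configuration is the least such depth over all winning trees rooted at it, or $\infty$ if it has no winning tree.

The *profile* $[E]$ has one block for each distinct set of labels of a block of $E$, with one token per label. The natural map $\psi:E\to[E]$ is a covering. There are at most $D=2^{2^{3|X|}}$ profiles.

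**Claim.** The rank of $[E]$ is at most that of $E$.

Take a winning tree from $E$, and let $\mathcal N_e$ be the set of all annotated continuations of the root token $e$. Give each token of $[E]$ the union of the sets $\mathcal N_e$ of its preimages. These unions are prefix-closed and annotate every enabled event, so they define a tree from $[E]$.

Split any continuation into exits and a silent remainder. By the definition of successors, $(e,\rho)$ and $(e',\rho')$ belong to the same node iff they have equally many exits and, for every $j$, one of the following holds:

- their $j$th exits end with the same observable event, and neither ends in a flush;
- both $j$th exits end in flushes, $e$ and $e'$ share a block, and their $i$th exits have equal logs for all $i\le j$.

This condition is preserved by $\psi$. Every continuation in the new tree is the image of one in the old tree, and the image of its alibi is again an alibi. So all new moves are safe.

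An infinite continuation has all its prefixes in a finite union of prefix-closed sets, and hence in one of them. Thus the condition on infinite lines is preserved. The number of exits and the final label of each continuation are preserved too. A depth with no overdue token therefore keeps this property, which proves the claim.

**The game.** We play on profiles, starting from $E_0$. A profile without overdue tokens is *accepting*, and at such a profile every $Y$ is first changed to $Y^*$. At each profile, the defender chooses a safe move, and loses if there is none. The opponent chooses a successor $F$, and play continues from $[F]$. The defender must visit accepting profiles infinitely often.

Suppose that a fair opaque nondeterministic policy exists. Then $E_0$ has finite rank. Changing $Y$ to $Y^*$ keeps a rank finite. The defender always plays the first move of a winning tree that attains the current rank. By the claim, the next profile has finite rank, and a positive rank strictly decreases. Profiles of rank zero are accepting, so the defender wins.

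Conversely, suppose that the defender wins this finite Büchi game. Then she has a positional winning strategy, and under it any $D$ consecutive positions include an accepting one. Forget the distinction between $Y$ and $Y^*$. The reachable profiles, the chosen moves and the coverings $F\to[F]$ then form a certificate. Lemma 4 gives a finite-state opaque policy.

A token with bit $Y$ at an accepting position becomes overdue, so its line must flush by the next accepting position. Hence a line has $O(D)$ consecutive tokens with nonempty buffers, and the deadline is $O(D|X|)$.

Finally, a profile has at most $3|X|\,2^{3|X|}$ tokens, each with at most $2^{(2|\Sigma|+1)^{|X|}}$ plans. The game therefore has doubly exponential size. Büchi games are solvable in time polynomial in their size, which completes the proof. ∎
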